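\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lam}{\Lambda}
\newcommand{\Ga}{\Gamma}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jb}{\overline{J}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Arcs}{\mathcal{A}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\arsinh}{\operatorname{arsinh}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\LARGE\bf Planar images minimizing length and curvature:\\[2mm] a sharp criterion for the existence of angles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\bf Abstract}
We study the reconstruction of a planar image by minimizing the relaxed total cost $\int f(K)\,ds$ of its level lines, where $K$ is the curvature. The density $f$ is even, convex and $C^1$, with $f(K)>|K|$ and $f(K)/|K|\to1$. An angle then has finite cost. The level lines interact, since they may touch but not cross.

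We determine exactly which of these costs can produce angles. Minimizers with angles exist, for some bounded $L^1$ fidelity term, if and only if
$$\lim_{K\to+\infty}\big(f(K)-K\big)=0\qquad\mbox{and}\qquad\int_0^\infty\sqrt{1-f'(K)}\,dK<\infty .$$
In all other cases the curvature of the level lines of every minimizer is bounded in terms of $f$ and of the fidelity weight $\Lam$ alone. When a hidden region is completed without a fidelity term, none of these costs produces angles inside the region.

The cost $\int\sqrt{1+K^2}\,ds$ of the geometry of vision is a borderline case without angles. Its best curvature bound grows exponentially in $\sqrt\Lam$. In the completion problem its level lines satisfy $|K|\le1/\sinh(d/2)$ at distance $d$ from the boundary of the hidden region, whatever the data.
\end{quotation}

\section{Statement of the problems and main results}
\label{s:intro}

Let $Q\subset\R^2$ be a bounded convex open set and let $u_0:Q\to\R$ be a grey-level image that is noisy, or hidden in some region. We look for a reconstruction whose level lines are short and not much curved. To each level line $\ga$ we assign the cost
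$$J[\ga]=\int_\ga f(K)\,ds,$$
where $s$ is the arclength and $K$ the curvature, and we add these costs over all grey levels.

The density $f(K)=\sqrt{1+K^2}$ comes from the models of the visual cortex of Petitot \cite{petitot} and Citti and Sarti \cite{cs}. For one curve with given endpoints and directions, Boscain, Charlot and Rossi \cite{bcr} showed that a smooth minimizer may fail to exist, because minimizing sequences develop angles. The boundary conditions that admit a smooth minimizer were then characterized in \cite{bdrs}. The angles of a single optimal curve can only lie at its ends \cite{dmmp}.

These results do not apply to images. Curves optimized one by one may cross, and level lines may not. An optimal image thus involves a continuum of curves pressing on each other, with contact forces that are unknown measures. We ask whether such forces, together with the attraction to the data, can create angles.

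The level line approach is due to Masnou and Morel \cite{mm1,mm2}. For the densities $1+|K|^m$ with $m>1$, relaxation and existence are studied in \cite{bdp,am,mn}, and the regularity of one confined elastica with self-contacts in \cite{dmn}. For these densities an angle has infinite cost, so our question does not arise. Chambolle and Pock \cite{cp} use densities of linear growth, including $\sqrt{1+K^2}$, in a convex relaxation in which the curves are allowed to cross. We know of no earlier regularity result for linear growth in the presence of the non-crossing constraint.

Throughout the paper we assume that
\begin{equation}
f\in C^1(\R)\mbox{ is even and convex},\qquad f(K)>|K|\mbox{ for all }K,\qquad\lim_{K\to+\infty}\frac{f(K)}K=1.\tag{H}
\end{equation}
Two numbers will decide the behaviour of minimizers:
$$c_f=\lim_{K\to+\infty}\big(f(K)-K\big)\in[0,\infty),\qquad I_f=\int_0^\infty\sqrt{1-f'(K)}\,dK\in(0,\infty].$$

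\begin{remark}
Up to a constant factor, (H) describes the nonconstant even convex $C^1$ densities with $f-Kf'>0$. These are the densities for which shrinking a curve by a homothety lowers its cost at a positive rate.
\end{remark}

Images are extended by $0$ outside $Q$. For $u\in C_c^\infty(Q)$ almost every level set is a finite union of disjoint smooth Jordan curves, and we set
$$J[u]=\int_\R J[\{u=t\}]\,dt=\int_{\{\nabla u\ne0\}}f\Big(\operatorname{div}\frac{\nabla u}{|\nabla u|}\Big)|\nabla u|\,dx.$$
As in \cite{am,mn}, we extend the cost to $L^1(Q)$ by relaxation:
$$\Jb[u]=\inf\Big\{\liminf_{n}J[u_n]\ \Big|\ u_n\in C_c^\infty(Q),\ u_n\to u\mbox{ in }L^1\Big\}.$$
We study two problems.
\begin{itemize}
\item {\bf Completion.} Given an open set $\Omega\subset Q$ and $u_0$ with $\Jb[u_0]<\infty$, minimize $\Jb[v]$ among the images $v$ equal to $u_0$ outside $\Omega$.
\item {\bf Restoration.} Given $u_0\in L^1(Q)$ and a measurable weight $0\le\lambda\le\Lam$, minimize $\Jb[v]+\int_Q\lambda|v-u_0|\,dx$.
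\end{itemize}
The functional $\Jb$ is lower semicontinuous and is at least $f(0)$ times the total variation. Its sublevel sets are therefore compact in $L^1$, and both problems have solutions. We treat them together.

\begin{definition}
Let $\Omega\subset\R^2$ be open and $\Lam\ge0$. An image $u$ with $\Jb[u]<\infty$ is a {\bf $\Lam$-minimizer in $\Omega$} if
$$\Jb[u]\le\Jb[v]+\Lam\|u-v\|_{L^1}$$
for every $v\in L^1(Q)$ equal to $u$ a.e.\ outside $\Omega$. We write $d(x)=\operatorname{dist}(x,\R^2\setminus\Omega)$.
\end{definition}

Solutions of the completion problem are $0$-minimizers in $\Omega$. Solutions of the restoration problem are $\Lam$-minimizers in $\R^2$, and in this case $d\equiv\infty$.

\begin{remark}
If $|u_0|\le1$, a minimizer $u$ of $\Jb[v]+\int\lambda(v-u_0)^2$ is a $4\Lam$-minimizer in $\R^2$. Indeed, truncation at $\pm1$ does not increase $\Jb$. Hence $|u|\le1$ where $\lambda>0$, and it suffices to compare $u$ with the truncation of $v$.
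\end{remark}

A minimizer is a priori only a $BV$ function, so we must say what we mean by the curvature of its level lines.

\begin{definition}
\label{d:K}
We denote by $\KK_u(x)\in[0,\infty]$ the infimum of the numbers $k$ with the following property. In some Cartesian coordinates centred at $x$, and for some $\delta>0$,
\begin{equation}
\label{e:rep}
u(x_1,x_2)=\mathrm{const}+\nu\big(\{y\in\GG\mid y(x_1)<x_2\}\big)\qquad\mbox{a.e. in }(-\delta,\delta)^2.
\end{equation}
Here $\GG\subset C^1([-\delta,\delta])$ is a compact set of $C^{1,1}$ functions, totally ordered by pointwise comparison, whose graphs satisfy $|K|\le k$, and $\nu$ is a finite signed measure on $\GG$.
\end{definition}

\begin{remark}
\label{r:strips}
The map $y\mapsto\int y$ embeds $\GG$ in $\R$ and preserves the order. Thus (\ref{e:rep}) expresses $u$ through a $BV$ function of one variable, the distribution function of $\nu$. It follows that, for almost every $t$, the set $\{u>t\}$ is, up to a null set of the square, a finite union of strips bounded by graphs of $\GG$. These graphs are tangent wherever they meet. In particular, $\KK_u(x)<\infty$ excludes an angle at $x$. It does not exclude a jump of $u$ across a graph.
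\end{remark}

Our first result is that some costs produce angles, even from constant data.

\begin{proposition}
\label{p:angles}
Assume {\rm(H)}, $c_f=0$ and $I_f<\infty$. Let $Q$ be an open square of side $1/f(0)$. For all large $\Lam$, the restoration problem with $u_0\equiv1$ and $\lambda\equiv\Lam$ has a solution $\mathbf 1_E$, where $E$ is a convex set whose boundary has four angles, all inside $Q$.
\end{proposition}

Our main result is that no other cost satisfying (H) does so, and that the absence of angles comes with a universal estimate.

\begin{theorem}
\label{t:main}
Assume {\rm(H)}, and that $c_f>0$ or $I_f=\infty$. For all $\Lam\ge0$ and $d_0>0$ there is a finite number $k$, depending only on $f$, $\Lam$ and $d_0$, such that every $\Lam$-minimizer $u$ in an open set $\Omega$ satisfies
$$\KK_u(x)\le k\qquad\mbox{whenever }d(x)\ge d_0.$$
\end{theorem}

The bound has no exceptional points. It does not depend on $Q$, on the data, or on the value of $\Jb[u]$. As an example, take $f(K)=(1+|K|^m)^{1/m}$ with $m>1$. Then $c_f=0$ and $1-f'(K)$ is of order $K^{-m}$, so angles can occur if and only if $m>2$.

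For the completion problem no condition beyond (H) is needed.

\begin{theorem}
\label{t:completion}
Assume {\rm(H)}. For every $d_0>0$ there is a finite number $k$, depending only on $f$ and $d_0$, such that every solution $u$ of a completion problem satisfies $\KK_u(x)\le k$ whenever $d(x)\ge d_0$.
\end{theorem}

For the cost of \cite{bcr} the integral $I_f$ diverges only logarithmically. Angles are then always rounded, but possibly at an exponentially small scale.

\begin{theorem}
\label{t:explicit}
Let $f(K)=\sqrt{1+K^2}$.
\begin{itemize}
\item[\rm(i)] Every solution of a completion problem satisfies $\KK_u(x)\le1/\sinh(d(x)/2)$ in $\Omega$.
\item[\rm(ii)] If $\Lam\ge1$, every $\Lam$-minimizer in $\Omega$ satisfies $\KK_u(x)\le e^{36\sqrt\Lam}\max\{1,1/d(x)\}$ in $\Omega$.
\item[\rm(iii)] For all large $\Lam$, the restoration problem in the unit square with $u_0\equiv1$ and $\lambda\equiv\Lam$ has a solution with $\sup\KK_u\ge\sinh(\pi\sqrt\Lam/8)$.
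\end{itemize}
\end{theorem}

\begin{remark}
Along a single free extremal of this cost, $p=K/\sqrt{1+K^2}$ solves $p_{ss}=p$. Since $|p|\le1$, we get $|K|\le1/\sinh d$ at distance $d$ from the ends. Statement (i) gives the same bound for arbitrarily many curves in contact, with $d/2$ in place of $d$. We make no claim on $\partial\Omega$, where angles are to be expected by \cite{bcr}, nor about uniqueness or continuity of minimizers.
\end{remark}

The curvature bounds come from an auxiliary problem for finitely many disjoint curves, for which we obtain estimates independent of the number of curves. Where several curves touch, the innermost one has the largest curvature and is free to move inwards. This gives a maximum principle for the curvature, although the problem is of fourth order. To use it for large $\Lam$ we need comparison functions that depend on a real-valued tangent angle. We show that in a small disc such an angle can be defined consistently across all contacts, and that it is bounded. We then compare the curves with a spiral of finite length, which makes infinitely many turns exactly when $I_f=\infty$.

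Several tools are borrowed. A maximum principle for second derivatives at contact points is classical in the biharmonic obstacle problem \cite{cf}; for several second order membranes in contact, see \cite{sy}. Weighting the curvature by a function of the direction follows \cite{eh}. Testing minimality along an auxiliary flow is in the spirit of \cite{mms}, and selecting a given minimizer by penalization in that of \cite{cl}. After a change of variables, $I_f=\infty$ is the condition of V\'azquez \cite{vazquez} for a strong maximum principle. The decay $f''\sim|K|^{-3}$ is also known to be critical for first order integrals of linear growth \cite{bildhauer}.

Section \ref{s:systems} is devoted to the auxiliary problem. In Section \ref{s:proofs} we construct the minimizers with angles, and then pass from finitely many curves to images to prove Theorems \ref{t:main}--\ref{t:explicit}.

\section{The problem for finitely many curves}
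\label{s:systems}

Along an oriented $C^2$ curve we denote by $T=e^{i\theta}$ the unit tangent, by $N$ the left normal and by $K=\theta_s$ the curvature. We set
$$p=f'(K),\qquad g(K)=f(K)-Kf'(K),$$
and, for $K\ge0$,
$$q(K)=\sqrt{1-f'(K)},\qquad\Phi(K)=\int_0^K\big(q(k)-q(K)\big)\,dk.$$
By (H) we have $|f'|\le1$ and $\max\{f(0),|K|\}\le f(K)\le f(0)+|K|$. Every closed curve costs more than $2\pi$. Moreover
\begin{equation}
\label{e:diff}
dg=-K\,df',\qquad d\Phi=-K\,dq.
\end{equation}
On $[0,\infty)$ the function $g=(f-K)+K(1-f')$ is positive and nonincreasing. It tends to $c_f$, because $K(1-f'(K))\le2\int_{K/2}^K(1-f')\to0$. The function $\Phi$ is nondecreasing and tends to $I_f$.

We call $f$ {\bf regular} if it satisfies (H), is smooth, and $f''\ge\eps(1+K^2)^{-3/2}$ for some $\eps>0$. In this case $I_f=\infty$, and $\Phi$ is an increasing bijection of $[0,\infty)$. In the whole of this section $f$ is regular. The final estimates do not involve $\eps$, which will allow us to reach all densities by approximation.

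\subsection{Systems of disjoint curves}

A {\bf system} of height $w>0$ is a finite family $\Ga$ of pairwise disjoint, smooth, oriented Jordan curves in $Q$. Its image and its cost are
$$u_\Ga=w\sum_{\ga\in\Ga}\operatorname{Ind}_\ga,\qquad J[\Ga]=w\sum_{\ga\in\Ga}J[\ga],$$
where $\operatorname{Ind}$ is the winding number. Fix $w>0$, $\Lam>0$, an open set $\Omega$, a function $u\in L^1(Q)$, and a bounded measurable $\lambda\ge0$ with $\lambda\le\Lam$ in $\Omega$. We minimize
\begin{equation}
\label{e:aux}
\Cs[\Ga]=J[\Ga]+\int_Q\lambda|u_\Ga-u|\,dx
\end{equation}
over all systems of height $w$. The number of curves is free.

\subsubsection{Compactness of a minimizing sequence}

We use the curve shortening flow $\partial_t\ga=KN$. By \cite{gh,grayson}, a smooth Jordan curve enclosing area $A$ remains a smooth Jordan curve for $t<A/2\pi$, and encloses area $A-2\pi t$. By the maximum principle, it stays in its initial convex hull, and disjoint curves stay disjoint.

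\begin{lemma}
\label{l:compact}
Problem {\rm(\ref{e:aux})} has a minimizing sequence $\Ga^j$ that converges in $C^2$ to a finite family $\Sigma$ of closed immersed $C^2$ curves in $\overline Q$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on all the data, but not on $j$. Take systems with $\Cs[\Ga^j]\le\inf\Cs+\delta_j$, where $0<\delta_j\to0$. The number of curves and their lengths are bounded. Deleting a curve that encloses area $A$ lowers $\Cs$ by at least $w(2\pi-A\sup\lambda)$. For large $j$ the enclosed areas are therefore bounded below. Hence the flow $\Ga^j(t)$ is a system for $t\le\delta_j$, and its curves have lengths bounded below.

Along the flow $\partial_t\,ds=-K^2ds$ and $\partial_tK=K_{ss}+K^3$, so
$$\frac d{dt}J[\ga]=-\int_\ga\big(f''(K)K_s^2+K^2g(K)\big)\,ds.$$
The $L^1$ speed of $u_{\Ga^j(t)}$ is at most $w\sum\int|K|\,ds\le J[\Ga^j]$. With $D(t)=w\sum\int f''(K)K_s^2\,ds$ we obtain
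$$\inf\Cs\le\Cs[\Ga^j(t)]\le\inf\Cs+\delta_j+Ct-\int_0^tD.$$
Thus $D(t_j)\le1+C$ for some $t_j\le\delta_j$. We replace $\Ga^j$ by $\Ga^j(t_j)$, which is still a minimizing sequence.

Set $\phi=\sqrt{1+K^2}$, so that $\phi\le Cf(K)$. On each curve
$$\int|(\log\phi)_s|\,ds\le\Big(\int\phi^{-3}K_s^2\,ds\Big)^{1/2}\Big(\int\phi\,ds\Big)^{1/2}\le C.$$
The mean value of $\phi$ is bounded too, so $K$ is uniformly bounded. Then $K_s$ is bounded in $L^2$, and the parametrizations with constant speed subconverge in $C^2$.
\end{proof}

We call $\Sigma$ a {\bf minimal system}. We define $u_\Sigma$ as before, and $u_{\Ga^j}\to u_\Sigma$ in $L^1$. The curves of $\Sigma$ may touch each other and themselves. All contacts are tangential, since a transversal intersection would persist in $\Ga^j$. In what follows we pass to subsequences of $\Ga^j$ without further notice.

\subsubsection{The innermost branch}

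Finitely many branches of $\Sigma$ pass through a given point $x$. Orient one of them, and take coordinates centred at $x$ in which its tangent is $e_1$ and its left normal is $e_2$. In a small square, $\Ga^j$ consists of graphs $y_1^j<\dots<y_n^j$. They converge in $C^2$ to the branches $y_1\le\dots\le y_n$ through $x$. We call $y_n$, oriented from left to right, the {\bf top branch}.

\begin{lemma}
\label{l:top}
Suppose that an oriented branch has curvature $K>0$ at $x\in\Omega$. Then the top branch has curvature at least $K$ at $x$. Along the top branch, near $x$, the function $p$ is Lipschitz and satisfies, in the sense of distributions,
\begin{equation}
\label{e:sub}
p_{ss}\ge Kg(K)-\Lam\ge-\Lam.
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $y_n\ge y_i$, with equality at $0$. We shrink the square so that it lies in $\Omega$ and $K>0$ on $y_n$.

Let $\zeta\ge0$ be smooth with small support. Replacing $y_n^j$ by $y_n^j+t\zeta$ gives a system for all small $t>0$, uniformly in $j$. This is also true if $x\in\partial Q$. In that case the horizontal axis is the only supporting line of $Q$ at $x$, and $Q$ lies above it because $K>0$. So $Q$ is locally an epigraph.

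Letting $j\to\infty$ we get $J[y_n+t\zeta]-J[y_n]\ge-\Lam t\int\zeta\,dx_1$. A variation field $X$ changes $ds$ by $(X_s\cdot T)\,ds$ and $\theta$ by $X_s\cdot N$. For $X=\zeta e_2$ this gives
$$\int\big(p\,(\zeta_s\cos\theta)_s+g\,\zeta_s\sin\theta\big)\,ds\ge-\Lam\int\zeta\cos\theta\,ds.$$
In other words, the distribution $A=p_s\cos\theta-g\sin\theta$ satisfies $A_s\ge-\Lam\cos\theta$. Hence $A$ is a locally bounded function, and $p$, $K$, $g$ are locally Lipschitz. Since $g_s=-Kp_s$, we find $A_s=(p_{ss}-Kg)\cos\theta$.
\end{proof}

\subsection{Comparison functions depending on the position}

Two cases follow from Lemma \ref{l:top} alone.

\begin{proposition}
\label{p:position}
Let $\Sigma$ be a minimal system, let $x_0$ be a point of $\Sigma$, and let $0<r<d(x_0)$. Let $K_0$ be the absolute value of the curvature of a branch at $x_0$.
\begin{itemize}
\item[\rm(a)] If $g\ge c>0$ and $f'(k)>1-cr/4$, then $K_0\le\max\{k,\ 2\Lam/c+1/r\}$.
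\item[\rm(b)] If $f(K)=\sqrt{1+K^2}$ and $\sigma_0:=1-\Lam\cosh(r/2)>0$, then $K_0\le1/\sinh(\sigma_0r/2)$.
\end{itemize}
\end{proposition}

\begin{proof}
Assume $K_0>0$. On the closed disc $B$ of centre $x_0$ and radius $r$, let $b(x)=(r^2-|x-x_0|^2)/2r$. Along a curve, $b_{ss}=-1/r+K\,\nabla b\cdot N$. We consider all branches in $B$, with both orientations.

(a) Maximize $p+cb/2$. If the maximum is attained on $\partial B$, then $f'(K_0)+cr/4\le1$, so $K_0\le k$. Otherwise it is attained at an interior point. There $K\ge K_0$, because $b\le b(x_0)$. By Lemma \ref{l:top} we may assume that (\ref{e:sub}) holds near this point. A strictly convex function has no local maximum, so $cK-\Lam-\frac c2(1/r+K)\le0$. This is the second bound.

(b) Let $\sigma>0$ be the largest number such that $K\sinh(\sigma b)\le1$ on all branches in $B$. We must show that $\sigma\ge\sigma_0$, so assume $\sigma<1$. The condition reads $p\le P:=1/\cosh(\sigma b)$. Equality holds at some interior point $x$, and we may take it on a top branch. At $x$ set $\xi=|\nabla b|\le1$, and write $|\nabla b\cdot N|=\xi a$ with $a\in[0,1]$. There $K\tanh(\sigma b)=P$ and $b/r=(1-\xi^2)/2$, so
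$$\frac{P_{ss}}P\le(1-2P^2)(1-a^2)\sigma^2\xi^2+Pa\,\sigma\xi+\sigma^2\,\frac{1-\xi^2}2.$$
We have $(1-2P^2)(1-a^2)\le1-Pa$. Indeed, this inequality says that $a(P-a)\le2P^2(1-a^2)$. It is clear for $a\ge P$, and for $a<P$ it follows from $P-a\le P(1-a)$. Hence
$$P_{ss}\le\sigma P\Big(\xi+\frac{1-\xi^2}2\Big)\le\sigma P.$$
For this density $Kg=p$, so $p_{ss}\ge p-\Lam$. Since $p-P$ has a local maximum at $x$, we get $(1-\sigma)P\le\Lam$. We conclude because $P\ge1/\cosh(r/2)$.
\end{proof}

\subsection{Comparison functions depending on the direction}

When $c_f=0$, the term $Kg$ in (\ref{e:sub}) need not dominate $\Lam$. Arbitrarily small circles may then satisfy (\ref{e:sub}), so we also need information on the topology of $\Sigma$. The following is the central estimate of the paper.

\begin{proposition}
\label{p:direction}
Let $M\ge\Lam$, and let $r,k_0,k_1,k_2,k_3$ be positive numbers such that
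\begin{gather}
\Phi(k_0)>3\sqrt M,\qquad g(k_1)<2\sqrt M\,q(k_0),\qquad r<\min\Big\{\frac1{3k_1},\frac{f(0)}{8M},\frac1{2\sqrt M}\Big\},\label{e:c1}\\
q(k_2)<\frac{r\sqrt\Lam}3,\qquad\Phi(k_3)>\Phi(k_2)+17\sqrt\Lam.\label{e:c2}
\end{gather}
Then every branch of a minimal system has $|K|<k_3$ at every point $x_0$ with $d(x_0)>r$.
\end{proposition}

The proof takes the rest of this section. Let $B\subset\Omega$ be the closed disc of centre $x_0$ and radius $r$. All the conditions on $r$ are open, so by Sard's theorem we may assume that $\partial B$ is transversal to $\Sigma$.

\subsubsection{Arcs in a small disc}

For large $j$ no curve of $\Ga^j$ is contained in $B$, since deleting it would lower $\Cs$ by at least $w(2\pi-\Lam\pi r^2)>w\pi$. Thus $B$ cuts from the parametrized curves of $\Sigma$ finitely many {\bf arcs} with ends on $\partial B$. Each arc $\beta$ is the limit of an arc $\beta^j$ of $\Ga^j$. For fixed $j$ the arcs $\beta^j$ are simple and pairwise disjoint.

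\begin{lemma}
\label{l:loop}
No arc passes twice through an interior point of $B$.
\end{lemma}

\begin{proof}
Suppose that an arc passes twice through $x$. We use the coordinates introduced before Lemma \ref{l:top}, and let $V$ be the vertical axis of the small square. Call {\em pocket} a subarc of $\Ga^j$ in $B$ that has both ends on $V$ and forms a Jordan curve with the segment between them. For large $j$ pockets exist, and there are finitely many. Let $\ga^j$ be a pocket, with segment $V_j$, whose enclosed domain $D_j$ has least area.

The domain $D_j$ contains no point of $\Ga^j$. Indeed, the curve through such a point would leave $D_j$ through $V_j$ in both directions, and would give a smaller pocket. It follows that the ends of $\ga^j$ lie on two consecutive graphs. Say that $D_j$ is to the right of $V_j$. Then it contains the thin region between the right halves of these graphs, and both of these halves belong to $\ga^j$.

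Replace $\ga^j$ by $V_j$ and round the two corners. We obtain a system. The new piece costs at most $\pi+o(1)$, because $f\le f(0)+|K|$. As $\Ga^j$ is minimizing, $J[\ga^j]\le\pi+\Lam|D_j|+o(1)$. In the limit we find a loop $\ga$ based at $x$, of length $l>0$, with
\begin{equation}
\label{e:loop}
J[\ga]\le\pi+\Lam A,\qquad A=\lim|D_j|=\int_\ga x_1\sin\theta\,ds.
\end{equation}
Here $\ga^j$ is oriented with $D_j$ on its left. By the theorem of turning tangents, $\theta$ goes from $0$ to $\pi$ along $\ga$.

Since $\Lam A\le\Lam\pi r^2\le\pi/4$, we have $f(0)\,l\le J[\ga]<4$. Let $\delta$ be the largest distance of $\theta$ from $[0,\pi]$. Then $J[\ga]>\int|K|\,ds\ge\pi+2\delta$. On the other hand $\int\sin\theta\,ds=0$, so
$$\int|\sin\theta|\,ds=2\int(\sin\theta)_-\,ds\le2\delta l.$$
Hence $\Lam A\le4\Lam r\delta l\le2\delta$ by (\ref{e:c1}). This contradicts (\ref{e:loop}).
\end{proof}

Fix a branch with nonzero curvature at $x_0$. Let $\beta_0$ be its arc, oriented so that $K>0$ at $x_0$. Let $U_j$ be the component of $B\setminus\beta_0^j$ on the left of $\beta_0^j$. Let $\Arcs$ consist of $\beta_0$ and of the arcs $\beta$ with $\beta^j\subset U_j$. We orient each of the latter so that $\beta_0^j$ is on the right of $\beta^j$. We may assume that $\Arcs$ and these orientations do not depend on $j$. We regard $\Arcs$ as a disjoint union of compact intervals.

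\begin{lemma}
\label{l:lift}
There is a continuous determination $\theta:\Arcs\to\R$ of the tangent angle with the following properties, after a rotation of the plane.
\begin{itemize}
\item[\rm(a)] At the ends of the arcs, $\theta\in[\pi/2,9\pi/2]$.
\item[\rm(b)] Suppose that an interior point of $\Arcs$ has position $x$, angle $\theta$ and curvature $K>0$. Then there is an interior point of $\Arcs$ with the same $x$, the same $\theta$, and curvature at least $K$, near which {\rm(\ref{e:sub})} holds.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a continuous polar angle $\varphi$ about $x_0$ on the circular arc $\overline{U_j}\cap\partial B$. After a rotation, its values lie in $[\varphi_j,\varphi_j+2\pi)$ with $\varphi_j\to0$. For $\beta\in\Arcs$, let $\beta^j$ run from $a$ to $b$. We fix $\theta$ on $\beta^j$ by requiring $\theta(a)-\varphi(a)\in(\pi/2,3\pi/2)$. The left side of $\beta^j$ lies in $U_j$. The theorem of turning tangents for this side gives $\theta(b)-\varphi(b)\in(3\pi/2,5\pi/2)$. Passing to the limit defines $\theta$ on $\Arcs$ and proves (a).

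For (b) we use the graphs $y_1^j<\dots<y_n^j$ at $x$. Suppose that $y_i$ belongs to an arc $\beta\in\Arcs$ and is oriented from left to right. We show that the same is true of $y_{i+1}$, with the same value of $\theta$ at $x$. Then (b) follows by induction and Lemma \ref{l:top}.

By Lemma \ref{l:loop}, $y_{i+1}$ belongs to an arc $\tilde\beta\ne\beta$. The open vertical segment from $y_i^j(0)$ to $y_{i+1}^j(0)$ meets no curve. Hence $\tilde\beta^j$ lies on the left of $\beta^j$, and $\tilde\beta\in\Arcs\setminus\{\beta_0\}$. The closed right side of $\beta^j$ is connected, contains $\beta_0^j$ and misses $\tilde\beta^j$. So $\beta^j$ is on the right of $\tilde\beta^j$, which means that $y_{i+1}$ is oriented from left to right.

Let $a,\tilde a$ be the initial points of $\beta^j,\tilde\beta^j$, and let $\theta_i,\theta_{i+1}$ be their angles at the ends of the segment. Follow $\beta^j$ from $a$ to the segment, then the segment, then $\tilde\beta^j$ backwards to $\tilde a$, and finally $\partial B$ counterclockwise to $a$. This is a positively oriented Jordan curve, so
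\begin{align*}
2\pi={}&\big(\theta_i-\theta(a)\big)+\big(\pi+o(1)\big)+\big(\theta(\tilde a)-\theta_{i+1}\big)+\Big(\varphi(\tilde a)+\frac{3\pi}2-\theta(\tilde a)\Big)\\
&+\big(\varphi(a)-\varphi(\tilde a)\big)+\Big(\theta(a)-\varphi(a)-\frac\pi2\Big).
\end{align*}
Thus $\theta_i-\theta_{i+1}\to0$.
\end{proof}

\subsubsection{The model spiral and the bound on the angle}

For $\mu>0$ and $t\ge0$ define
$$K_\mu(t)=\Phi^{-1}(t\sqrt\mu),\qquad L_\mu(t)=\frac{q(K_\mu(t))}{\sqrt\mu},\qquad G_\mu(t)=g(K_\mu(t)).$$
The function $K_\mu$ increases from $0$ to $\infty$, and $L_\mu$ decreases from $1/\sqrt\mu$ to $0$. By (\ref{e:diff}), for $t>0$,
\begin{equation}
\label{e:spiral}
L_\mu'=-\frac1{K_\mu},\qquad G_\mu'=-2\mu L_\mu,\qquad G_\mu''=\frac{2\mu}{K_\mu}.
\end{equation}
These functions describe the spiral on which $1-p=\mu\ell^2$, where $\ell$ is the arclength from the pole. After turning by an angle $t$ from its inflection point, the spiral has curvature $K_\mu(t)$, and the length left to reach the pole is $L_\mu(t)$.

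\begin{lemma}
\label{l:osc}
The oscillation of $\theta$ on $\Arcs$ is at most $4\pi+4<17$.
\end{lemma}

\begin{proof}
Let $\theta^*=\max_\Arcs\theta$ and suppose that $\theta^*>9\pi/2+2$. On $\Arcs$ consider
$$W=g(\max\{K,0\})-G_M(\theta^*+1-\theta).$$
Suppose that the minimum of $W$ is negative and is attained at an interior point. There $K>K_M(\theta^*+1-\theta)>0$. Since $g$ decreases, Lemma \ref{l:lift}(b) lets us assume that (\ref{e:sub}) holds near this point. Take $\theta$ as the parameter. Then $g_\theta=-p_s$, so
$$W_{\theta\theta}\le\frac\Lam K-\frac{2M}{K_M(\theta^*+1-\theta)}<0$$
near the point. This is impossible at a minimum.

At the ends of the arcs $W\ge-G_M(3)$, by Lemma \ref{l:lift}(a). Hence $W\ge-G_M(3)$ on $\Arcs$. Where $\theta\ge\theta^*-1$, it follows from (\ref{e:spiral}) and (\ref{e:c1}) that
$$g(\max\{K,0\})\ge G_M(2)-G_M(3)\ge2ML_M(3)\ge2\sqrt M\,q(k_0)>g(k_1),$$
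and so $K<k_1$. Now take a subarc along which $\theta$ goes from $\theta^*-1$ to $\theta^*$ and stays between these values. Its length is at least $1/k_1$. Its ends are then at distance at least $\cos(1/2)/k_1>2r$, which is impossible in $B$.

Thus $\theta^*\le9\pi/2+2$. The bound $\theta_*:=\min_\Arcs\theta\ge\pi/2-2$ is proved in the same way. One uses $G_M(\theta-\theta_*+1)$, and a subarc along which $\theta$ goes from $\theta_*$ to $\theta_*+1$.
\end{proof}

\subsubsection{The bound on the curvature}

We now prove Proposition \ref{p:direction}. The idea is to evaluate the cutoff function at the pole of the osculating spiral, instead of at the point of the curve. This produces no second order error terms, and is the reason why no further assumption on $f$ is needed.

Write $L=L_\Lam$ and $R=1/K_\Lam=-L'$. The function $R$ decreases to $0$. To a triple $(x,\theta,K)$ with $K>0$ and $\theta\le\theta^*=\max_\Arcs\theta$ we associate
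$$\tau=\frac{\Phi(K)}{\sqrt\Lam},\qquad\alpha=\tau+\theta-\theta^*\le\tau,\qquad Z=x-\int_\tau^\infty R(t)\,e^{i(\theta+\tau-t)}\,dt.$$
Notice that $R(\tau)=1/K$ and $|Z-x|\le L(\tau)$. Where $\alpha>0$ we set
$$H=r-|Z-x_0|-2L(\alpha).$$

Consider a Lipschitz path of such triples with $dx=R(\tau)e^{i\theta}d\theta$. This relation holds along a curve. It also holds when $K$ varies while $x$ and $\theta$ are fixed. Differentiating and integrating by parts, we find
$$dZ=\Big(R(\tau)e^{i\theta}-i\int_\tau^\infty R(t)e^{i(\theta+\tau-t)}dt\Big)d\alpha=-\Big(\int_\tau^\infty R'(t)e^{i(\theta+\tau-t)}dt\Big)d\alpha.$$
Hence $|dZ|\le R(\tau)|d\alpha|\le R(\alpha)|d\alpha|$, while $d(-2L(\alpha))=2R(\alpha)\,d\alpha$. Therefore
\begin{equation}
\label{e:sign}
\mbox{$dH$ and $d\alpha$ have the same sign almost everywhere along the path.}
\end{equation}

We claim that $H<0$ at all points of $\Arcs$ where it is defined. Suppose not. Since $2L(0)=2/\sqrt\Lam>r$, the functions $\alpha$ and $K$ are bounded away from $0$ on $\{H\ge0\}$. This set is thus compact, and $H$ attains its maximum. At the end of an arc we have $r-|Z-x_0|\le|Z-x|\le L(\alpha)$, so $H<0$. Hence the maximum is attained at an interior point. By (\ref{e:sign}), $H$ increases with $K$ when $x$ and $\theta$ are fixed. By Lemma \ref{l:lift}(b) we may then assume that $p_{ss}\ge-\Lam$ near the maximum point.

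Along this branch let $\ell=L(\tau)=\sqrt{(1-p)/\Lam}$. Then $(\ell^2)_{ss}\le1$ and $\alpha_s=K(1-\ell_s)$. The function $\psi=\ell(1-\ell_s)$ has the sign of $\alpha_s$, and
$$\psi_s=\ell_s-\frac12(\ell^2)_{ss}\ge\ell_s-\frac12=\frac12-\frac\psi\ell$$
in the sense of distributions. So $\psi\exp(\int ds/\ell)$ is strictly increasing. Consequently, either $\alpha_s>0$ a.e.\ just after the maximum point, or $\alpha_s<0$ a.e.\ just before it. By (\ref{e:sign}), both cases contradict maximality. The claim is proved.

Finally, consider $\beta_0$ at $x_0$. If $\alpha>0$, the claim gives $r<|Z-x_0|+2L(\alpha)\le3L(\alpha)$. By (\ref{e:c2}) this implies $\alpha<\Phi(k_2)/\sqrt\Lam$. The same inequality is trivial if $\alpha\le0$. By Lemma \ref{l:osc},
$$\Phi(K)=\sqrt\Lam\,(\alpha+\theta^*-\theta)<\Phi(k_2)+17\sqrt\Lam<\Phi(k_3).$$
Hence $K<k_3$, and Proposition \ref{p:direction} is proved.\qed

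\section{The problems for images and the existence of angles}
\label{s:proofs}

From now on $f$ is only assumed to satisfy (H).

\subsection{Convergent integral: existence of angles}
\label{s:square}

We study the restoration problem in the square $Q$ of side $1/f(0)$, with sides parallel to the axes, $u_0\equiv1$, and $\lambda\equiv\Lam$ large. We assume only that
\begin{equation}
\label{e:C0}
C_0:=\sup_{K>0}Kg(K)<\infty,
\end{equation}
which implies $c_f=0$. This holds for $\sqrt{1+K^2}$, with $C_0=1$. It also holds under the hypotheses of Proposition \ref{p:angles}. Indeed, in that case $q(K)\le I_f/K$, and so $g=\int_K^\infty q^2+Kq^2\le2I_f^2/K$.

\subsubsection{Reduction to convex sets}

We use standard facts on planar convex sets, see \cite{schneider}. In this subsection $\theta$ is the angle of the outer normal $n=(\cos\theta,\sin\theta)$. A compact convex set $E$ has a support function $h$ and a length measure $S=h+h''$ on the circle. Every nonnegative measure with $\int n\,dS=0$ arises in this way. The area of $E$ is $\frac12\int h\,dS$. Its widths along the axes are $\frac12\int|n_2|\,dS$ and $\frac12\int|n_1|\,dS$.

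Write $S=\rho\,d\theta+S^{\rm sing}$, and define
$$\mathcal J[E]=\int F(\rho)\,d\theta+f(0)\int dS^{\rm sing},\qquad F(\rho)=\rho f(1/\rho),\quad F(0)=1.$$
The function $F$ is convex, with $F'(\rho)=g(1/\rho)$, $F'(0)=0$ and $F'(\infty)=f(0)$. Hence $\mathcal J$ is lower semicontinuous under weak convergence of $S$ \cite[Theorem 2.34]{afp}, and so under Hausdorff convergence. If $\partial E$ is $C^{1,1}$, a change of variables gives $\mathcal J[E]=J[\partial E]$.

Let $E$ minimize $\mathcal J[E]+\Lam|Q\setminus E|$ among compact convex subsets of $\overline Q$, and let $m$ be the minimum. Comparison with $\overline Q$ gives $m\le2\pi+4$. In particular $E\to\overline Q$ as $\Lam\to\infty$.

We check that $\mathbf 1_E$ solves the restoration problem. Mollify $S$, add a small constant, and shrink the resulting smooth convex set so that it fits in $Q$. By Jensen's inequality and the monotonicity of $F$, the cost of its boundary is at most $\mathcal J[E]+o(1)$. Smoothing the indicator function across parallel curves, we get $\Jb[\mathbf 1_E]\le\mathcal J[E]$.

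Conversely, suppose that $J[v]+\Lam\int_Q|v-1|<m$ for some $v\in C_c^\infty(Q)$. Then some regular value $t\in(0,1)$ satisfies
$$J[\{v=t\}]+\Lam\,|Q\setminus\{v>t\}|<m.$$
Since $m<4\pi$ and $m<\Lam|Q|$, the set $\{v=t\}$ is a single Jordan curve. The boundary of its convex hull is $C^{1,1}$, and is obtained by replacing disjoint arcs with their chords. Since $f\ge f(0)$, this does not increase the cost, and it does not decrease the area. This contradicts the definition of $m$.

\subsubsection{The optimality condition}

As $\Lam\to\infty$, the measure $S$ converges weakly to four atoms at the axis directions. For large $\Lam$ the functions $n_1,n_2,|n_1|,|n_2|$ are therefore linearly independent in $L^2(S)$.

Let $\sigma=\phi S+\mathbf 1_A\,d\theta$, with $\phi$ bounded and $A\subset\{\rho=0\}$, and suppose that $\sigma$ annihilates these four functions. For small $t>0$, the measure $S+t\sigma$ belongs to a convex set with the same widths as $E$ along the axes. A translate of this set fits in $\overline Q$, and its area is $|E|+t\int h\,d\sigma+O(t^2)$. Hence
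$$\int\phi\,F'(\rho)\rho\,d\theta+f(0)\int\phi\,dS^{\rm sing}-\Lam\int h\,d\sigma\ge0.$$
Take first $A=\emptyset$. We obtain a continuous function
$$G=\Lam h+a_1n_1+a_2n_2+a_3|n_1|+a_4|n_2|$$
that equals $F'(\rho)$ a.e.\ on $\{\rho>0\}$, and equals $f(0)$ at $S^{\rm sing}$-almost every point. For an arbitrary $A$, a suitable $\phi$ exists by linear independence, and the inequality becomes $\int_AG\,d\theta\le0$. We conclude that $S$ is carried by $\{G>0\}$, and that a.e.\ on this set $\rho>0$ and $G=g(1/\rho)\le C_0\rho$.

Let $I$ be an interval on which $G>0$ and which contains no axis direction. Let $G_*=\inf_IG$, and let $K_*\in[0,\infty]$ be the least value with $g(K_*)=G_*$. We claim that, for $\Lam\ge2C_0$,
\begin{equation}
\label{e:interval}
|I|\le\frac4{\sqrt\Lam}\int_0^{K_*}q(K)\,dK.
\end{equation}
On $I$ we have
$$G''=\Lam S-G\ge\frac\Lam2\,\rho\ge\frac\Lam2\,\hat\rho(G),\qquad\mbox{where }\hat\rho(y)=\inf\{\rho\mid F'(\rho)\ge y\}.$$
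So $G$ is strictly convex on $I$. On each of its at most two intervals of monotonicity, $(G')^2\ge\Lam\int_{G_*}^G\hat\rho$. We separate variables and substitute $G=g(K)$, using (\ref{e:diff}). The length of each such interval is then at most
$$\frac1{\sqrt\Lam}\int_0^{K_*}\frac{K\,df'(K)}{\sqrt{f'(K_*)-f'(K)}}=\frac2{\sqrt\Lam}\int_0^{K_*}\sqrt{f'(K_*)-f'(K)}\,dK,$$
where $f'(\infty)=1$. This proves (\ref{e:interval}).

\begin{proof}[Proof of Proposition \ref{p:angles}]
A positive convex function cannot vanish at both ends of an interval. So each component of $\{G>0\}$ contains an axis direction. By (\ref{e:interval}), it extends by at most $4I_f/\sqrt\Lam$ on each side of this direction. For large $\Lam$ this number is less than $\pi/8$, and $S$ has mass near each axis direction. Hence there are exactly four components, one around each axis direction, and $\rho>0$ a.e.\ on them.

The measure $S$ vanishes on the four complementary closed intervals. Each of them is therefore the normal cone of $E$ at a point where $\partial E$ has an angle. These cones contain no axis direction, so the four points do not lie on $\partial Q$.
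\end{proof}

\subsection{Curvature bounds: non-existence of angles}

\subsubsection{From minimal systems to minimizers}

Let $\eta_\eps$ be an even mollifier supported in $[-\eps,\eps]$. For $n\ge2$ set
$$f_n=\Big(1-\frac1n\Big)\,f*\eta_{1/n}+\frac1n\sqrt{1+K^2}.$$
If $f$ is already regular, we take $f_n=f$ instead. Each $f_n$ is regular, and $c_{f_n}\ge c_f/2$. Moreover $f_n/f\to1$ uniformly, and $f_n'\to f'$ locally uniformly. In particular, the functions $g$, $q$, $\Phi$ of $f_n$ converge pointwise to those of $f$.

\begin{lemma}
\label{l:select}
Let $u$ be a $\Lam_0$-minimizer in $\Omega$, and let $\Lam>\Lam_0$. There are minimal systems $\Sigma_n$ of heights $w_n$, relative to $f_n$, $\Lam$ and $\Omega$, such that $u_{\Sigma_n}\to u$ in $L^1$ and $w_n\operatorname{length}(\Sigma_n)$ is bounded.
\end{lemma}

\begin{proof}
For every system we have $\Jb[u_\Ga]\le J[\Ga]$, as one sees by smoothing each jump across parallel curves. Conversely, let $v\in C_c^\infty(Q)$ and $w>0$. For a.e.\ $a\in(0,w)$, the level lines of $v$ at the levels $a+w\mathbb Z$, oriented with the larger values on the left, form a system $\Ga_a$ of height $w$. It satisfies $|u_{\Ga_a}-v|\le w$, and the mean of $J[\Ga_a]$ over $a$ is $J[v]$. Hence there are systems $\Ga_n$, of some heights $w_n$, with $u_{\Ga_n}\to u$ and $J[\Ga_n]\to\Jb[u]$.

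Choose $\Lam_n\to\infty$ with $\Lam_n\|u_{\Ga_n}-u\|_{L^1}\to0$. Let $\lambda_n$ equal $\Lam$ in $\Omega$ and $\Lam_n$ elsewhere. Let $\Sigma_n$ be a minimal system for (\ref{e:aux}) with data $f_n,w_n,\lambda_n,u$, and set $v_n=u_{\Sigma_n}$. Comparison with $\Ga_n$ and lower semicontinuity give
$$(1-o(1))\,\Jb[v_n]+\int\lambda_n|v_n-u|\,dx\le\inf\Cs\le\Jb[u]+o(1).$$
The bound on $\inf\Cs$ also bounds $w_n\operatorname{length}(\Sigma_n)$. The sequence $v_n$ is precompact in $L^1$. Any limit $v$ equals $u$ outside $\Omega$, and satisfies
$$\Jb[v]+\Lam\|v-u\|_{L^1}\le\Jb[u]\le\Jb[v]+\Lam_0\|v-u\|_{L^1}.$$
Thus $v=u$.
\end{proof}

\begin{lemma}
\label{l:limit}
If, for all large $n$, the branches of $\Sigma_n$ satisfy $|K|\le k$ in a fixed neighbourhood of $x$, then $\KK_u(x)\le k$.
\end{lemma}

\begin{proof}
Let $\delta$ be small, depending on $k$ and on the neighbourhood. Take two branches of $\Sigma_n$ that pass within distance $2\delta$ of $x$. They are almost straight over a length much larger than $\delta$, and they do not meet transversally. So their tangent lines near $x$ make an angle smaller than $1/10$.

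After passing to a subsequence, we can therefore fix coordinates centred at $x$ in which every branch meeting $(-\delta,\delta)^2$ extends to a graph over $[-\delta,\delta]$ with slope at most $1$. For fixed $n$ these graphs form a totally ordered set $\GG_n$, being limits of disjoint graphs. Formula (\ref{e:rep}) holds for $u_{\Sigma_n}$, with a measure $\nu_n$ that gives mass $\pm w_n$ to each branch. Each graph has length at least $2\delta$, so the total variations of the $\nu_n$ are bounded.

If $\GG_n$ is empty for infinitely many $n$, then $u$ is constant near $x$. Otherwise, we use that the sets $\GG_n$ lie in a fixed compact subset of $C^1([-\delta,\delta])$. Along a subsequence they converge in the Hausdorff sense to a compact totally ordered set $\GG$, whose graphs satisfy $|K|\le k$. The measures $\nu_n$ subconverge weakly to a measure $\nu$ on $\GG$. The map $y\mapsto\mathbf 1_{\{y(x_1)<x_2\}}$ is continuous with values in $L^1$ of the square, so (\ref{e:rep}) passes to the limit.
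\end{proof}

We record the consequence that we will use. Let $u$ be a $\Lam_0$-minimizer in $\Omega$, and let $M\ge\Lam>\Lam_0$. If the strict inequalities (\ref{e:c1})--(\ref{e:c2}) hold for $f$, then they hold for $f_n$ when $n$ is large. By Proposition \ref{p:direction} and Lemmas \ref{l:select}--\ref{l:limit},
\begin{equation}
\label{e:final}
\KK_u(x)\le k_3\qquad\mbox{whenever }d(x)>r.
\end{equation}

\subsubsection{General costs}

\begin{proof}[Proof of Theorem \ref{t:main}]
Let $u$ be a $\Lam_0$-minimizer and set $\Lam=\Lam_0+1$.

Suppose that $c_f>0$. Take $c=c_f/2$, $r=d_0/2$, and $k>0$ with $f'(k)>1-cr/4$. Proposition \ref{p:position}(a) applies to $\Sigma_n$ for large $n$, and Lemma \ref{l:limit} gives the result.

Suppose now that $c_f=0$ and $I_f=\infty$. Then $q$ is positive, $g$ and $q$ tend to $0$, and $\Phi$ tends to $\infty$. With $M=\Lam$ we can choose successively $k_0$, $k_1$, $r<d_0$, $k_2$ and $k_3$ satisfying (\ref{e:c1})--(\ref{e:c2}). These choices depend only on $f$, $\Lam_0$ and $d_0$. We conclude by (\ref{e:final}).
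\end{proof}

\begin{proof}[Proof of Theorem \ref{t:completion}]
By Theorem \ref{t:main} we may assume that $c_f=0$, so $q>0$. Here $\Lam_0=0$, and we are free to take $\Lam$ small. Choose $k_0$ with $\Phi(k_0)>0$. Then choose $M$, $k_1$ and $r<d_0$ satisfying (\ref{e:c1}). Next choose $k_2>68/r$ so large that
$$\Lam:=\big(4q(k_2)/r\big)^2\le M.$$
The first inequality in (\ref{e:c2}) holds. Moreover
$$I_f-\Phi(k_2)\ge k_2\,q(k_2)=\frac{k_2r\sqrt\Lam}4>17\sqrt\Lam,$$
so the second one holds for large $k_3$. We conclude by (\ref{e:final}).
\end{proof}

\subsubsection{The cost of the geometry of vision}

\begin{proof}[Proof of Theorem \ref{t:explicit}]
The density $f(K)=\sqrt{1+K^2}$ is regular, so $f_n=f$.

(i) Fix $r<d(x)$ and a small $\Lam>0$. Proposition \ref{p:position}(b) and Lemmas \ref{l:select}--\ref{l:limit} give $\KK_u(x)\le1/\sinh(\sigma_0r/2)$. Let $\Lam\to0$, and then $r\to d(x)$.

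(ii) We have $g=1/f$ and $q^2=1/\big(f\cdot(f+K)\big)$. Hence $1/(\sqrt2f)\le q\le1/f$, and
$$\Phi(K)-\Phi(K')\ge\frac{\arsinh K-\arsinh K'}{\sqrt2}-1\qquad\mbox{for }K\ge K'\ge0.$$
Let $u$ be a $\Lam_0$-minimizer with $\Lam_0\ge1$, and let $M=\Lam>\Lam_0$. By these inequalities, (\ref{e:c1})--(\ref{e:c2}) hold with
\begin{gather*}
k_0=\sinh(6\sqrt\Lam),\qquad k_1=e^{6\sqrt\Lam},\qquad r=e^{-8\sqrt\Lam}\min\{1,d(x)\},\\
k_2=3/r,\qquad k_3=\sinh\big(\arsinh k_2+26\sqrt\Lam\big).
\end{gather*}
By (\ref{e:final}),
$$\KK_u(x)\le k_3\le\frac4r\,e^{26\sqrt\Lam}\le e^{36\sqrt\Lam}\max\{1,1/d(x)\}.$$
Now let $\Lam\to\Lam_0$.

(iii) Let $u=\mathbf 1_E$ be the solution found in Section \ref{s:square}, and let $k=\sup\KK_u$, which is finite by (ii). By Remark \ref{r:strips}, for each $k'>k$ the curve $\partial E$ is locally contained in finitely many ordered graphs with $|K|\le k'$. These graphs are tangent where they meet, so $\partial E$ is $C^{1,1}$ with curvature at most $k$. Thus $\rho\ge1/k$ a.e., and $G\ge g(k)>0$ on the whole circle. We apply (\ref{e:interval}) to $I=(0,\pi/2)$, for which $K_*\le k$:
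$$\frac\pi2\le\frac4{\sqrt\Lam}\int_0^kq(K)\,dK\le\frac4{\sqrt\Lam}\arsinh k.$$
Hence $k\ge\sinh(\pi\sqrt\Lam/8)$.
\end{proof}

\end{document}
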